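# Minimizing a Submodular Function from Comparisons in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

We give a randomized algorithm that exactly minimizes any real-valued submodular function on a finite distributive lattice, presented by implications among $n$ elements, when it can ask only which of two points has the smaller value. Its running time is $\exp(O(\log^{14}n))$ and its error probability is at most $2^{-n}$. The time bound covers all computation and does not depend on the size, the precision, or the number of the values. On such lattices, the isotone optimal solutions of a parametric submodular problem can therefore be computed in quasi-polynomial time after an unknown strictly isotone transformation of the objective.

SUBMODULARITY depends on the scale in which the objective is measured, and for this reason Samuelson [17] objected to it as a definition of complementarity. Topkis [21] replied that its main consequence, the isotonicity of optimal solutions, survives every strictly isotone change of scale. We ask whether the ability to find those solutions survives as well.

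The problem is

$$\min f(z),\qquad z\in S, \tag{1}$$

where $S$ is a given sublattice of $\{0,1\}^n$ and $f$ is real-valued and submodular. An algorithm may choose $z$ and $z'$ in $S$ and ask whether $f(z)\le f(z')$. It never sees a value of $f$. The known polynomial algorithms for (1) add and subtract values [9, 11, 18], so they do not apply. We show that (1) can still be solved exactly, with high probability, in quasi-polynomial time.

One application is to a directed network with unknown nonnegative real capacities. The capacity of a cut is submodular on the node sets that contain the source and omit the sink. A minimum cut can thus be found in quasi-polynomial time by someone who can only compare cuts.

The closest earlier work treats special objectives. Cohen-Addad et al. [4], building on Kane et al. [12], minimize a linear function over any family of subsets with nearly quadratically many comparisons, although their general method may take exponential time. They give efficient algorithms for several particular families and mention submodular objectives as a further direction. Fox and Woodruff [7] find a nontrivial minimizer of a *symmetric* submodular function in polynomial time with $O(n^3)$ comparisons. We know of no published algorithm that solves (1) from comparisons, for general $f$, in less than exponential time.

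Section 1 fixes notation and recalls the convex extension of a submodular function. Section 2 reduces exact minimization to approximate minimization.

Section 3 shows that comparisons determine the scale of $f$ roughly, up to a quasi-polynomial number of guesses. A rough scale does not suffice for the usual algorithms, because their sums have $n$ terms and the errors accumulate. It does reduce (1) to finding a point at which a proposed rough scale is wrong.

Section 4 treats the products of the unknown values and the unknown minimizer as variables of a linear program. An integration by parts controls the error of the rough scale, at the cost of a factor $\log n$ rather than $n$.

Section 5 combines these tools in a recursive cutting-plane procedure. Each new point may reveal a new value of $f$ and so enlarge the linear program. An energy argument limits this growth, and this frees the running time from any dependence on the number of values.

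Section 6 gives the main theorem and its parametric form. Section 7 notes what remains open.

## 1. DEFINITIONS AND STANDARD FACTS

Let $V=\{1,\dots,n\}$, and identify subsets of $V$ with 0–1 vectors. A set $z$ satisfies the *implication* $e\to e'$ if $e\notin z$ or $e'\in z$. A *presented lattice* is the family $S$ of all subsets of $V$ that satisfy a given list of implications. Every finite distributive lattice of height $n$ can be so presented [2]. This includes every finite product of finite chains and each of its sublattices. Fixing some coordinates of a presented lattice leaves either the empty family or a presented lattice on fewer elements.

A function $f$ is *submodular* on $S$ if $f(z\cap z')+f(z\cup z')\le f(z)+f(z')$ for all $z,z'\in S$. A point is *better* than another if its value is smaller. An algorithm *examines* a point when it uses the point in a comparison. Our algorithms keep the best point examined. A comparison counts as one step, and all other work is counted in bit operations.

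Except in Sections 2 and 6, we make the following normalizations.

- Elements that imply each other are merged, and dummy elements on which $f$ does not depend are added to restore the number $n$. The elements are numbered so that $e\to e'$ only if $e'<e$.
- The function is not constant. Since a positive affine transformation changes no comparison, we take $\min f=0$ and $\max f=1$. We fix a minimizer $y$.
- The number $n$ exceeds an absolute constant. Smaller problems are solved by enumeration.

For an absolute constant $C_0$ chosen in Section 5, put

$$\epsilon=n^{-2},\quad k=\lceil C_0\log^6 n\rceil,\quad r=\frac{k+1}{k-1},\quad \beta=r^2-1,\quad m=1+\lfloor\log_r(1/\epsilon)\rfloor .$$

Thus $\beta=\Theta(1/k)$ and $m=\Theta(k\log n)$.

Let $K$ be the cone of vectors $X=(X_0,X_1,\dots,X_n)$ such that $0\le X_e\le X_0$ for all $e$, and $X_e\le X_{e'}$ whenever $e\to e'$. The vector $X^\circ$ with $X^\circ_e=1-e/(n+1)$, $0\le e\le n$, satisfies each of these inequalities with slack at least $1/(n+1)$.

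A maximal chain $c$ of $S$ consists of sets $c_i=\{e_1,\dots,e_i\}$, $0\le i\le n$. Associate with it the linear forms

$$\delta^c_0(X)=X_0-X_{e_1},\qquad \delta^c_i(X)=X_{e_i}-X_{e_{i+1}}\ \ (0<i<n),\qquad \delta^c_n(X)=X_{e_n}.$$

For $X\in K$, the *chain of* $X$ lists the elements by decreasing $X_e$, with the smaller index first in a tie. For $h:S\to[0,1]$, extended by zero outside $S$, and any $X\in\mathbb R^{n+1}$, define

$$\hat h(X)=\int_0^{\min\{\max\{X_0,0\},\,50\}}h(\{e:X_e>s\})\,ds .$$

The cutoff at 50 only serves to keep $\hat h$ bounded. Otherwise this is the extension of Lovász [13], and (2) below is the greedy inequality of Edmonds [6].

**LEMMA 1.1.** *The function $\hat h$ is piecewise linear, takes values in $[0,50]$, and satisfies $|\hat h(X)-\hat h(X')|\le\|X-X'\|_1$. If $X\in K$ has chain $c$ and $X_0\le50$, then $\hat h(X)=\sum_i h(c_i)\delta^c_i(X)$. For every maximal chain $c$ and every $z\in S$,*

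$$\sum_i f(c_i)\,\delta^c_i(1,z)\le f(z). \tag{2}$$

*On the part of $K$ where $X_0\le 50$, the function $\hat f$ is positively homogeneous and subadditive.*

*Proof.* The first two assertions follow from the definition. The left side of (2) equals $f(\emptyset)+\sum_{e_i\in z}(f(c_i)-f(c_{i-1}))$. By submodularity each difference is at most $f(z\cap c_i)-f(z\cap c_{i-1})$, and these bounds telescope. Integrating (2) over the level sets of $X$ gives $\sum_i f(c_i)\delta^c_i(X)\le\hat f(X)$, with equality for the chain of $X$. So $\hat f$ is a maximum of linear forms on the stated set. ∎

## 2. FROM APPROXIMATE TO EXACT MINIMIZATION

A *near minimizer* of $f$ on a lattice is a point $z$ with $f(z)-\min f\le\epsilon(\max f-\min f)$, both extrema being taken on that lattice. The next result discovers implications one at a time, as the strongly polynomial algorithm of [11] does. It uses the fact that a sublattice is determined by pairs of coordinates [20].

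**THEOREM 2.1.** *A minimizer of a submodular function on a presented lattice with $n$ elements can be found by polynomially many steps and at most $n^4$ computations of near minimizers on presented lattices with at most $n$ elements.*

*Proof.* Examine $\emptyset$ and $V$, and start with $S'=S$. Call $(e,e')$ *open* if

$$S'_{ee'}=\{z\in S':e\in z,\ e'\notin z\}$$

is nonempty. Compute a near minimizer on $S'_{ee'}$ for each open pair. Choose the pair whose near minimizer is worst, and add the implication $e\to e'$ to $S'$. Repeat until no pair is open. This takes at most $n^2$ repetitions and ends with $S'=\{\emptyset,V\}$.

Take $\min_S f=0$, and suppose that $S'$ contains every minimizer. Let $w_{ee'}$ minimize $f$ on $S'_{ee'}$, and let $\mu$ be the largest of the values $f(w_{ee'})$. Every $z\in S'$ other than $\emptyset$ and $V$ satisfies

$$z=\bigcup_{e\in z}\ \bigcap_{e'\notin z}w_{ee'} .$$

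A nonnegative submodular function is subadditive under both unions and intersections. Hence $f(z)\le n^2\mu/4$, and each near minimizer has error at most $\mu/4$.

If $\mu=0$, a minimizer has been examined. If $\mu>0$, the chosen pair has $f(w_{ee'})\ge3\mu/4>0$, so the new implication removes no minimizer. If the second case holds at every repetition, then $\emptyset$ or $V$ is a minimizer. ∎

## 3. A ROUGH SCALE FROM COMPARISONS

The following is a quantitative form of the interpolation argument of Baker and Pixley [1].

**LEMMA 3.1.** *Let $z\in S$. Suppose that for each $k$-element set $A\subseteq V$ we are given $w_A\in S$ that agrees with $z$ on $A$. In $n^{O(k\log k)}$ steps one can find points $z_0,\dots,z_q=z$ of $S$, with $q\le n$, such that $z_0$ is one of the $w_A$ and $f(z_{i+1})\le r f(z_i)$ for all $i<q$.*

*Proof.* We define $w_A$ recursively for larger sets $A$, beginning with $A=V$. Split $A$ into $k+1$ nonempty parts $A_j$ of nearly equal size, and obtain the $k+1$ points $w_{A\setminus A_j}$. Let $T_i\in S$ be the set of elements that lie in at least $i$ of these points. Lemma 1.1, applied to the average of the vectors $(1,w_{A\setminus A_j})$, gives

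$$\sum_{i=1}^{k+1}f(T_i)\le\sum_j f(w_{A\setminus A_j}).$$

At each element of $A$, at most one of the $k+1$ points disagrees with $z$. Thus $T_2,\dots,T_k$ all agree with $z$ on $A$. Let $w_A$ be the best of them. Since $f\ge0$, we have $f(w_A)\le r\max_j f(w_{A\setminus A_j})$.

Each part has at least $|A|/(2k+2)$ elements. The recursion therefore has depth $O(k\log n)$, and its depth is also at most $n$. Starting from $w_V=z$, pass repeatedly to the worst of the $k+1$ points used in the construction. Read backward, this is the required sequence. ∎

We call this sequence a *ladder* for $z$.

A *labelling* is a map $\lambda:S\to\{\epsilon r^b:0\le b<m\}$. A point $z$ is *mislabelled* unless

$$\lambda(z)\le f(z)\le(1+\beta)\lambda(z). \tag{3}$$

Every labelling mislabels $y$. A *search procedure* is a randomized algorithm that, given comparisons and a subroutine for any labelling, examines a mislabelled point with probability at least $1/2$. It need not recognize that point. Points at which $\lambda$ is evaluated count as examined.

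**THEOREM 3.1.** *If there is a search procedure that uses $n^{O(\log n)}$ steps and evaluations of $\lambda$, then a near minimizer can be found in $\exp(O(\log^{14}n))$ steps, with failure probability at most $2^{-2n}$.*

*Proof.* The *patterns* of $z$ are the pairs $(A,z\cap A)$ with $|A|=k$. There are at most $(2n)^k$ patterns in all. We maintain a set $W$ of examined points. Initially $W$ contains, for each pattern that occurs in $S$, the least point having that pattern.

The algorithm runs for $m(2n)^k+m+2$ epochs. Each epoch has four parts.

1. For each pattern choose a best point of $W$ having that pattern, and call it the *record* of the pattern. For any $z\in S$, let $\operatorname{base}(z)$ be the worst record among the patterns of $z$. Break ties by a fixed rule.
2. For each record $w$, take the worst $z\in W$ with $\operatorname{base}(z)=w$, if there is one, and build a ladder for $z$ from the records of its patterns. Let $R$ consist of all records and all these ladders. Sort $R$.
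3. For $z\in S$, let $\kappa(z)$ be the worst point among $\operatorname{base}(z)$ and the members of $R$ that are no worse than $z$. For every isotone map $b$ from the sorted list $R$ to $\{0,\dots,m-1\}$, run the search procedure $3n$ times with $\lambda(z)=\epsilon r^{b(\kappa(z))}$.
4. Add all examined points to $W$.

We have $|R|\le(n+2)(2n)^k$, however large $W$ is. The number of maps $b$ is at most $(|R|+1)^m=\exp(O(k^2\log^2n))$. This gives the stated time.

Suppose that no point with value below $\epsilon$ is ever examined. Define the *bin* of an examined point $z$ to be $\lfloor\log_r(f(z)/\epsilon)\rfloor$. A ladder rises by at most one bin at each step. Part 2 therefore ensures:

> (∗) For each $z\in W$, the set $R$ meets every bin from that of $\operatorname{base}(z)$ up to that of $z$.

Since $R$ is added to $W$, the set of bins met by $R$ can only grow from one epoch to the next. The bin of each record can only fall. There are therefore two consecutive epochs in which every record has the same bin and $R$ meets the same bins.

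Let $z$ be examined in the first of these epochs. Apply (∗) in the second. It shows that, in the first epoch also, the bin of $\operatorname{base}(z)$ is at most that of $z$, and $R$ meets every bin between the two. If these two bins are equal, $\kappa(z)$ lies in that bin. Otherwise $R$ has a member in the bin just below that of $z$. In both cases $\kappa(z)$ lies in the bin of $z$ or in the bin just below it.

Consequently, for the map $b$ that gives each member of $R$ its true bin, no point examined in that epoch is mislabelled. All $3n$ runs for this map have failed. The probability that this happens in any given epoch is at most $2^{-3n}$, and there are fewer than $2^n$ epochs. ∎

## 4. A LINEAR RELAXATION

Fix a labelling $\lambda$, and put

$$\rho=n^{-4},\quad \eta=n^{-6},\quad \gamma=n^{-8},\quad \zeta=n^{-9},\quad D=1+\lceil45\log_2n\rceil,\quad \alpha=440\beta D .$$

With $z=y$, inequality (2) is bilinear in the values of $f$ and the coordinates of $y$. We introduce variables for their products.

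Suppose a sorted list of points is given. For each label, the distinct values $w_1<\dots<w_q$ of the listed points with that label cut the real line into the *cells* $(-\infty,w_1]$, $(w_1,w_2]$, …, $(w_q,\infty)$. Cells of different labels are regarded as distinct. The numbers $w_i$ are unknown, but comparisons locate any point in a cell of its label.

A *system* $Z$ assigns to each cell $C$ a vector $Z_C\in\mathbb R^{n+1}$, whose zeroth coordinate is denoted $p_C$. We require that $0\le Z_{C,e}\le p_C$ for all $e$. We also require that the sum of the $Z_C$ over the cells of a label be the same vector

$$X(Z)=(1,x(Z))\in K$$

for every label. For a listed point $z$, let $Z[z]$ be the sum of the $Z_C$ over the cells of label $\lambda(z)$ that lie in $(-\infty,f(z)]$.

The *true system* is $Z^*_C=p^*_C\,(1,y)$. Here, for a cell of label $u$, the number $p^*_C$ is the fraction of the interval $[u,(1+\beta)u]$ that lies in $C$. If a listed point $z$ satisfies (3), then

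$$\lambda(z)\,\bigl(X(Z^*)+\beta Z^*[z]\bigr)=f(z)\,(1,y).$$

Thus, if the points of a maximal chain $c$ are listed and none is mislabelled, (2) shows that $Z^*$ satisfies the *chain inequality*

$$\sum_i\lambda(c_i)\,\delta^c_i\bigl(X(Z)+\beta Z[c_i]\bigr)\le0 . \tag{4}$$

Its coefficients are determined by labels and comparisons.

Adding points to the list splits cells. A system on the new cells has a *coarsening* on the earlier cells, obtained by summation. An inequality written for the earlier cells is understood to apply to the coarsening.

Let $\chi$ be the piecewise linear interpolant of $u^2$ on $[0,1]$ with mesh $n^{-5}$. The *energy* of a system is

$$E(Z)=\sum_C\sum_{e=1}^n p_C\,\chi(Z_{C,e}/p_C),$$

where cells with $p_C=0$ contribute zero. This is a convex polyhedral function with values in $[0,mn]$. Coarsening does not increase it.

Now single out the cells present at some moment, and call them *old*. Assume there are at most $n^{45}$ for each label. Pad each label's sequence of old cells to length $2^{D-1}$ with empty cells carrying the zero vector. A *block* is a dyadic interval of such a sequence. For a block $I$, let $Z_I$ and $p_I$ be the sums over its cells. Every old cell lies in $D$ blocks, so

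$$\sum_I p_I^2\le\sum_I p_I= mD. \tag{5}$$

Each $z\in S$, listed or not, has an old cell of its label. The old cells below it form a disjoint union of at most $D-1$ blocks, given by binary expansion. We say that $z$ *uses* these blocks, together with the one-cell block consisting of its own cell.

**LEMMA 4.1.** *Let $Z$ be a system on a refinement of the old cells. If its energy exceeds that of its coarsening on the old cells by at most $\gamma$, then there are isotone functions $\phi_I:\mathbb R\to[0,1]$ such that every listed point $z$ satisfies*

$$\Bigl\|Z[z]-\sum_{I\text{ used by }z}\phi_I(f(z))\,Z_I\Bigr\|_\infty\le2n^{-4}.$$

*Proof.* If $I$ is a single old cell $C$ with $p_C>0$, let $\phi_I(u)$ be the fraction of $p_C$ carried by the subcells of $C$ that lie in $(-\infty,u]$. For all other blocks let $\phi_I=1$.

Write $Z_C=p_C(1,x_C)$ for both old and new cells. If $\chi(u)$ were $u^2$, the difference of the two energies would be

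$$\sum_{C\text{ old}}\ \sum_{C'\subseteq C}p_{C'}\|x_{C'}-x_C\|_2^2 .$$

Interpolation raises each energy by at most $mn\cdot n^{-10}\le\gamma$, so this sum is at most $2\gamma$. The vector in the statement is the sum of $p_{C'}(0,x_{C'}-x_C)$ over certain subcells $C'$ of the old cell $C$ of $z$. By the Cauchy–Schwarz inequality its norm is at most $\sqrt{2\gamma}$. ∎

A *sample* consists of independent random variables $\tau$ and $(g_I)$. The variable $\tau$ is uniform on $[20,40]$, and there is one $g_I$ for each block, with density $e^{-|g|}/2$. Given a system $Z$, define

$$U(Z)=\alpha\sum_I g_IZ_I,\qquad \bar X=X(Z)+\eta X^\circ,\qquad P(t)=t\bar X+U(Z).$$

Laplace variables on dyadic blocks are borrowed from the private release of partial sums [3, 5]. Here they permit an integration by parts in the manner of Stein [19]. Write $\partial_Q$ for the one-sided derivative in direction $Q$, and $\operatorname{av}$ for the average over $n^{10}$ independent samples.

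**LEMMA 4.2.** *Fix the old cells and a system $Z$. The following statements all hold, except with probability at most $n^{11}\exp(-\Omega(C_0\log^2n))$, where the implied constant is absolute.*

*(i) In every sample, all $|g_I|\le n$ and $|\alpha\sum_I g_Ip^*_I|\le1/2$.*

*(ii)* $\ \operatorname{av}\partial_{\bar X}\hat\lambda(P(\tau))\ge\frac1{20}\operatorname{av}\bigl[\hat\lambda(P(40))-\hat\lambda(P(20))\bigr]-o(\epsilon)$.

*(iii) For any isotone functions $\phi_I:\mathbb R\to[0,1]$, let $h_I(z)=\lambda(z)\phi_I(f(z))$ if $z$ uses $I$, and $h_I(z)=0$ otherwise. Simultaneously for all such choices,*

$$\beta\sum_I\operatorname{av}\partial_{Z_I}\hat h_I(P(\tau))\ge-\tfrac1{440}\operatorname{av}\hat\lambda(P(\tau))-o(\epsilon).$$

*(iv) If, in some sample, $P(\tau)$ lies in $K$, has zeroth coordinate below 50, and has chain $c$, then $\partial_Q\hat h(P(\tau))=\sum_ih(c_i)\delta^c_i(Q)$ for every $h$, for $Q=\bar X$, and for every $Q=Z_I$.*

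*Proof.* For (i), each event $|g_I|>n$ has probability $e^{-n}$. Also $\mathbb E\,e^{sg_I}=(1-s^2)^{-1}\le e^{2s^2}$ for $|s|\le1/2$. Apply Markov's inequality with $s=1/(8\alpha mD)\le1/2$, and use (5). This gives

$$\Pr\Bigl(\bigl|\alpha\sum_Ig_Ip_I^*\bigr|>\tfrac12\Bigr)\le2\exp\Bigl(-\frac1{32\alpha^2mD}\Bigr)=2\exp\bigl(-\Omega(k/\log^4n)\bigr).$$

For (ii) and (iii) we use Hoeffding's inequality [10]. If a random variable is bounded in absolute value by $M$, its average over $n^{10}$ samples differs from its mean by more than $Mn^{-4}$ with probability at most $2e^{-n^2/2}$.

Integration over $\tau$ shows that

$$\partial_{\bar X}\hat\lambda(P(\tau))-\tfrac1{20}\bigl[\hat\lambda(P(40))-\hat\lambda(P(20))\bigr]$$

has mean zero. By Lemma 1.1 it is bounded by $3n$. This proves (ii).

For (iii), integration by parts in $g_I$ gives, for any $h:S\to[0,1]$,

$$\alpha\,\mathbb E\,\partial_{Z_I}\hat h(P(\tau))=\mathbb E\bigl[\operatorname{sign}(g_I)\,\hat h(P(\tau))\bigr]\ge-\mathbb E\,\hat h(P(\tau)).$$

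Each point uses at most $D$ blocks, so $\sum_I\hat h_I\le D\hat\lambda$. Since $\beta D/\alpha=1/440$, statement (iii) holds for expectations, with no error term.

To pass to averages, first let $\phi_I$ be the indicator of $[u,\infty)$, where $u\in f(S)\cup\{\infty\}$. There are at most $2^n+1$ such choices for each of polynomially many blocks. The derivative is bounded by $\|Z_I\|_1\le(n+1)p_I$. By a union bound, all these averages are within $(n+1)p_In^{-4}$ of their means.

On $f(S)$, every isotone $\phi_I$ is a convex combination of these indicators, so the same estimate holds for it. By (5) the total error is at most $\beta(n+1)mDn^{-4}=o(\epsilon)$. Finally, the average of $\hat\lambda(P(\tau))$ is within $50n^{-4}$ of its mean.

For (iv), each coordinate of $P(\tau)$, and each difference of two coordinates, is a linear form in the sample. With probability one, such a form vanishes only if it vanishes identically. In that case the same coordinate or difference vanishes for $\bar X$ and for every $Z_I$. A small move in one of these directions therefore keeps $P(\tau)$ in $K$ and preserves its chain. Now apply Lemma 1.1. ∎

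## 5. FINDING A MISLABELLED POINT

We describe a recursive procedure CUT$(B)$. Its argument is either $[0,1]^n$ or the box $\{x':\|x'-x\|_\infty\le\rho\}$ about a point $x$ with $(1,x)\in K$. The procedure tries to prove that $y\notin B$. The nesting of separation problems resembles that of Lovász and Schrijver [14], and the use of energy resembles that in regularity lemmas [8].

Each call has its own list of points and its own recorded linear inequalities, both initially empty. A system is *feasible* if it satisfies the recorded inequalities.

The call runs through phases $j=0,1,\dots,\lceil mn/\gamma\rceil$. At the start of a phase, the current cells are declared old. During phase $j$, let $F$ be the current polytope of feasible systems with $x(Z)\in B$ and $E(Z)\le j\gamma$. Define

$$\|Z\|=\sum_{C\text{ old}}\|Z_C\|_1,\qquad \Psi(Z)=\sum_{C\text{ old}}\ \sum_{e=0}^nZ_{C,e}\log Z_{C,e}.$$

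The phase repeats the following *round* until $F$ is empty.

1. Choose $Z\in F$ that minimizes $\Psi$ to within $n^{-20}$. Compute $\bar X$ and $v=\hat\lambda(\bar X)$.
2. Draw $n^{10}$ samples. For each sample and each sign, consider the linear map $L(\cdot)=X(\cdot)\pm U(\cdot)$ and the vector $Y=L(Z)+\eta X^\circ=\bar X\pm U(Z)$.
3. If some $Y$ lies outside $K$ or has $Y_0\notin[1/4,2]$, record for its map $L$ the inequalities $L\in K$ and $1/2\le L_0\le3/2$. End the round.
4. Otherwise, if some $Y$ has $\hat\lambda(Y)\ge2vY_0$, choose one and write $Y=Y_0(1,x')$. Call CUT on the box about $x'$, and let $a$ be the vector it returns. Record $\ell(L)\le0$, where
$$\ell(X)=\sum_{e=1}^na_eX_e-(a\cdot x'-\rho/2)X_0 .$$
End the round.
5. Otherwise, for every sample, evaluate $\hat\lambda$ at $P(20)$, $P(40)$, and $P(\tau)$. Add the chain of $P(\tau)$ to the list, and record its chain inequality (4).

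To evaluate $\hat\lambda$ at a vector of $K$, we evaluate $\lambda$ on its whole chain. If a phase reaches $n^{22}$ rounds, the entire computation halts.

In the last phase the energy bound is vacuous. When that phase ends, no feasible system has $x(Z)\in B$. If $B$ is the box about $x$, linear programming duality then gives a vector $a$ with $\|a\|_1\le1$ and $a\cdot(x-x(Z))\ge\rho$ for every feasible $Z$. The call returns $a$ truncated to $n$ binary digits. The returned vector satisfies

$$\|a\|_1\le1,\qquad a\cdot(x-x(Z))\ge\rho/2\quad\text{for every feasible }Z. \tag{6}$$

**LEMMA 5.1.** *For every labelling, CUT$([0,1]^n)$ performs $n^{O(\log n)}$ rounds in all, with an implied constant independent of $C_0$. No call lists more than $n^{44}$ points.*

*Proof.* A call has at most $n^{10}$ phases and hence at most $n^{32}$ rounds. Each round lists at most $n^{12}$ points and makes at most one recursive call.

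For $(1,x)\in K$ we have $\epsilon\le\hat\lambda(1,x)\le1$. In a call on the box about $x$,

$$\|\bar X-(1,x)\|_1\le n\rho+(n+1)\eta=o(\epsilon),$$

so $v\ge\frac34\hat\lambda(1,x)$. The center $x'$ of a call made in Step 4 thus has $\hat\lambda(1,x')\ge2v\ge\frac32\hat\lambda(1,x)$. The depth of the recursion is therefore $O(\log n)$. ∎

For the next two lemmas, assume that no examined point is mislabelled and that the conclusions of Lemma 4.2 hold in every round.

**LEMMA 5.2.** *In every call, the true system remains feasible.*

*Proof.* Use induction on the time at which an inequality is recorded. By Lemma 4.2(i), $L(Z^*)$ is a multiple of $(1,y)$ by a factor in $[1/2,3/2]$. This covers Step 3. In Step 4 the inner call has finished, and its true system is feasible by induction. Then (6) gives $\ell(1,y)\le0$. Step 5 is covered by the derivation of (4). ∎

**LEMMA 5.3.** *If $Z$ is chosen in Step 1, then every system $Z'$ that belongs to $F$ at the end of the round has $\|Z'-Z\|>\zeta$.*

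*Proof.* Suppose that $\|Z'-Z\|\le\zeta$.

If the round ends in Step 3, then $Z$ violates one of the new inequalities by at least $\eta/(n+1)$. This is immediate if $Y_0\notin[1/4,2]$, and it follows from the slack of $X^\circ$ if $Y\notin K$. The same lower bound holds in Step 4, because

$$\ell(L(Z))=\ell(Y)-\eta\,\ell(X^\circ)\ge\rho/8-2\eta .$$

In both cases the coefficients on the coordinates of $L$ are at most 2 in absolute value. Since $|g_I|\le n$ and $\alpha D\le1$, we have $\|L(Z')-L(Z)\|_1\le(n+1)\zeta$. But $2(n+1)\zeta<\eta/(n+1)$, so $Z'$ violates the inequality too. This is a contradiction.

Suppose now that the round ends in Step 5. By (3),

$$\epsilon\le v\le\hat f(\bar X)\le(1+\beta)v .$$

For every sample, both vectors $Y^\pm=\bar X\pm U(Z)$ lie in $K$ and have $\hat f(Y^\pm)\le4(1+\beta)v$. For $20\le t\le40$,

$$P(t)=(t-1)\bar X+Y^+,\qquad (t+1)\bar X=P(t)+Y^- .$$

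Hence $P(t)\in K$, and all these vectors have zeroth coordinate below 50. Subadditivity of $\hat f$, followed by (3), gives

$$(t-4)v\le\hat\lambda(P(t))\le(t+4)v\qquad\text{for }t=20,\ 40,\ \tau. \tag{7}$$

Next consider the coarsening of $Z'$ on the old cells. It satisfies every inequality recorded before the present phase $j$, and its vector $x$ lies in $B$. If $j>0$, the preceding phase ended with $F$ empty, so this coarsening has energy greater than $(j-1)\gamma$. The same bound is trivial if $j=0$. Since $E(Z')\le j\gamma$, Lemma 4.1 applies to $Z'$. Take the functions $\phi_I$ that it supplies.

The blocks used by a point are disjoint. For each listed point $z$, it follows that

$$\Bigl\|X(Z')+\beta Z'[z]-\bar X-\beta\sum_{I\text{ used by }z}\phi_I(f(z))Z_I\Bigr\|_\infty\le3n^{-4}.$$

Substitute this in the new chain inequalities, which $Z'$ satisfies. The error in each is at most $6(n+1)n^{-4}=o(\epsilon)$. Averaging and using Lemma 4.2(iv), we obtain

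$$\operatorname{av}\partial_{\bar X}\hat\lambda(P(\tau))+\beta\sum_I\operatorname{av}\partial_{Z_I}\hat h_I(P(\tau))\le o(\epsilon).$$

By (7) and parts (ii) and (iii) of Lemma 4.2, the left side is at least

$$\frac{36v-24v}{20}-\frac{44v}{440}-o(\epsilon)=\frac v2-o(\epsilon).$$

Since $v\ge\epsilon$, this is a contradiction. ∎

**THEOREM 5.1.** *If $C_0$ is sufficiently large, CUT$([0,1]^n)$ is a search procedure that uses $n^{O(\log n)}$ steps and evaluations of $\lambda$.*

*Proof.* By Lemmas 4.2 and 5.1, we can choose $C_0$ so that, with probability at least $3/4$, the conclusions of Lemma 4.2 hold in every round. Suppose that they do, and that no mislabelled point is examined.

We first show that no phase reaches $n^{22}$ rounds. Every system has $\|Z\|\le M=m(n+1)$. For positive $u_i$ with sum at most $M$, the Cauchy–Schwarz inequality gives $\sum w_i^2/u_i\ge(\sum|w_i|)^2/M$. This bounds the Hessian of $\Psi$ from below, and hence

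$$\Psi\Bigl(\frac{Z+Z'}2\Bigr)\le\frac{\Psi(Z)+\Psi(Z')}2-\frac{\|Z-Z'\|^2}{8M}.$$

Let $Z$ be the choice in Step 1, and let $Z'$ belong to $F$ at the end of the round. The coarsening of $Z'$ belonged to $F$ at the start of the round, as did its midpoint with $Z$. By Lemma 5.3, the minimum of $\Psi$ on $F$ therefore rises by at least

$$\zeta^2/(4M)-n^{-20}\ge n^{-20},$$

unless $F$ becomes empty. There are polynomially many old cells, so $-O(M\log n)\le\Psi\le0$. The phase thus ends in fewer than $n^{22}$ rounds.

The outermost call consequently completes all its phases. Since its box is $[0,1]^n$, it ends with no feasible system. This contradicts Lemma 5.2. A mislabelled point must have been examined.

It remains to bound the cost of a round. The function $E$ is polyhedral, and $u\log u$ can be approximated to any inverse polynomial accuracy by a convex function with polynomially many rational linear pieces. Step 1, the test for emptiness, and the computation of $a$ are therefore linear programs of polynomial dimension.

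To keep their coefficients short, truncate the entries of $Z$ and $X(Z)$ to $n$ binary digits before forming $\bar X$ and $U(Z)$, and generate the samples to $n^2$ digits. Truncation preserves $X(Z)\in K$, the bounds $0\le Z_{C,e}\le p_C$, and the upper bounds in (5). It changes the quantities estimated above by exponentially small amounts, while the estimates have inverse polynomial slack.

Every nonzero linear form in the proof of Lemma 4.2(iv) now has a coefficient of absolute value at least $2^{-2n}$. Thus the rounded and exact samples give the same signs, and the same chains, except with exponentially small probability. All numbers have polynomial length, and each round takes polynomial time apart from its recursive call. ∎

## 6. OPTIMAL SOLUTIONS FROM COMPARISONS

**THEOREM 6.1.** *There is a randomized algorithm that, given a presented lattice $S$ on $n$ elements and comparisons for any real-valued submodular function $f$ on $S$, runs in $\exp(O(\log^{14}n))$ steps and returns a minimizer of $f$ with probability at least $1-2^{-n}$. The least and the greatest minimizers can be found within the same bounds.*

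*Proof.* Theorems 3.1 and 5.1 give a near minimizer with failure probability at most $2^{-2n}$. Theorem 2.1 gives a minimizer from at most $n^4$ such computations.

The minimizers form a sublattice [21, Theorem 4.1]. An element $e$ belongs to the least minimizer exactly when no minimizer omits $e$. It belongs to the greatest exactly when some minimizer contains $e$. Each question is settled by minimizing with the coordinate $e$ fixed and making a comparison. The total failure probability is at most $(2n+1)n^42^{-2n}$, which is at most $2^{-n}$ for large $n$. ∎

Now let $T$ be a poset of parameters. A family of nonempty sublattices $S_t\subseteq\{0,1\}^n$ is *ascending* if, for $t\le t'$, $z\in S_t$, and $z'\in S_{t'}$, we have $z\cap z'\in S_t$ and $z\cup z'\in S_{t'}$. A function $f(z,t)$ has *antitone differences* if $f(z',t)-f(z,t)$ is antitone in $t$ whenever $z\subseteq z'$.

**THEOREM 6.2.** *Let $S_t$ be ascending, with each $S_t$ given by implications and fixed coordinates. Let $f$ be submodular in $z$ and have antitone differences on $\{0,1\}^n\times T$. Let $u(z,t)=\psi_t(f(z,t))$, where the $\psi_t$ are unknown strictly isotone functions. Then the least minimizer $s_t$ of $u(\cdot,t)$ on $S_t$ is isotone in $t$. For each $t$ it can be computed from comparisons of $u(\cdot,t)$ in $\exp(O(\log^{14}n))$ steps, with error probability at most $2^{-n}$.*

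*Proof.* The functions $u(\cdot,t)$ and $f(\cdot,t)$ have the same comparisons and the same minimizers. Under the stated hypotheses, the least minimizer of $f(\cdot,t)$ on $S_t$ is isotone by [21, Theorem 6.2]. Theorem 6.1 computes it. ∎

In the language of complementary products, suppose that a decision maker's preferences over a finite product of finite chains have some supermodular utility representation. The best bundle can then be found from pairwise choices, in time quasi-polynomial in the total number of product levels. Neither the decision maker nor the analyst needs to know the representation.

## 7. ORDINAL AND CARDINAL ASSUMPTIONS

The algorithm uses only ordinal information, but its proof uses the existence of a submodular scale. The quasisubmodular functions of Milgrom and Shannon [15] form a larger class for which optimal solutions are still isotone. Theorem 6.1 does not cover that class, nor does it cover nondistributive lattices.

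The bound is asymptotic, and we have not tried to reduce the exponent. We do not prove a polynomial bound. Two parts of the method exceed polynomial time: the construction and enumeration of rough scales in Section 3, and the logarithmic depth of the recursion in Section 5. For symmetric functions, comparisons attain the $O(n^3)$ query bound of Queyranne's algorithm [7, 16]. Whether general submodular functions can be minimized from comparisons in polynomial time remains open.
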